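# An Output-Polynomial Dichotomic Search for Concepts in Logics of Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequences and other structured data call for logics in which two formulas may have several least general generalizations (*lggs*). Ferré and King proved that dichotomic search discriminates every concept of such a logic after finitely many operations, but gave no bound on their number. We give bounds in terms of the number $C$ of concepts. Under their hypothesis, a complete dichotomic operator, every concept is reached through fewer than $\log_2(C+1)$ successive dichotomic places. Our main result assumes that any two formulas have at most $b$ *lggs*, and that each of their common generalizations subsumes one of these. We prove that the concepts then have only $(C+1)^{1.45\log_2 b+O(1)}$ most specific representants in total. With a complete operator that returns only *lggs*, this gives an any-time algorithm that reports every concept once and halts, within a bound of the same form on the number of operations per object. No generic algorithm achieves an exponent below $\log_2 b$. For gap-free motifs in sequences of item-sets of total size $s$, the running time is $s^{O(\log(C+1))}$, and the order of this exponent is optimal under the Exponential Time Hypothesis.

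**Keywords:** Domain-specific logics, dichotomic search, formal concept analysis, pattern setups, closed patterns, output-polynomial enumeration.

## 1. Introduction

Mining and learning over structured data rely on languages of patterns ordered by generalization. Such a language is often infinite, but on a given dataset its formulas cover only finitely many different sets of objects. These sets determine the *concepts* of the dataset. Measures such as support and accuracy depend only on the concept, so one formula per concept is enough to optimize them. When any two formulas have a unique least general generalization (*lgg*), concepts can be listed at a polynomial cost each [8, 9, 13]. Uniqueness fails for sequences, trees and graphs.

Ferré and King [7] introduced *dichotomic search* to cope with arbitrary logics. Their main theorem (Theorem 4.4 and Corollary 4.1 in [7]) assumes a complete dichotomic operator. It states that, for every formula covering some object, a formula that is at least as specific and belongs to the same concept can be generated in finitely many operations. It neither bounds this number nor tells when the search may stop. Later, Belfodil, Kuznetsov and Kaytoue [1] posed the exhaustive and irredundant generation of concepts in an arbitrary ordered language as an open problem. The difficulty they point out is that one concept may have many most specific representants, or *closed formulas*.

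We show that this redundancy is polynomially bounded as soon as the *branching* $b$ of the logic is bounded. The branching is the number of *lggs* needed to account for the common generalizations of two formulas. With $\varphi=(1+\sqrt5)/2$, we prove that a dataset with $C$ concepts has at most

$$B_b(C)=\bigl(2+\log_\varphi (C+1)\bigr)\,(C+1)^{1+\log_\varphi(2b)}$$

closed formulas. The exponent is less than $2.45+1.45\log_2 b$. Neither the number of objects nor the size of the language appears in the bound, and infinite chains are allowed. We also prove, with no assumption on branching, that a logarithmic number of successive generalizations reaches every concept. Section 2 gives the definitions. Section 3 discusses earlier searches and proves these two results.

Section 4 turns the bound into an algorithm. With $n$ objects and a complete operator that returns only *lggs*, it has performed at most $(b+1)\,n\,B_b(c)$ operations whenever $c$ concepts have been reported. It halts with the full conclusion of the theorem of Ferré and King. To our knowledge, no generic search was known to be polynomial in the number of concepts, even for $b=2$. We also prove that every generic search needs $\Omega\bigl((C+1)^{\log_2 b}/b^2\bigr)$ operations in the worst case, so the best exponent is $\Theta(\log b)$ for $b\ge2$.

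Section 5 bounds the branching of some data structures. Section 6 gives examples on which earlier generic methods are exponential, and an application to sequences of item-sets. Sections 7 and 8 discuss the limits of the results and conclude.

## 2. Logical Search Spaces and their Concepts

We use the framework of [7], to which we add the notion of branching.

### 2.1. Contexts and Closed Formulas

**Definition 2.1. (logic and context)**
A *logic* is a set $L$ of formulas with a preorder $\sqsubseteq$, called *subsumption*. When $f\sqsubseteq g$, we say that $f$ is more specific than $g$, or *below* $g$, and that $g$ is *above* $f$. A *context* $K=(\mathcal O,(L,\sqsubseteq),\delta)$ adds a set $\mathcal O$ of $n\ge1$ objects, each with a description $\delta(o)\in L$. The *extent* of a formula is $ext(f)=\{o\in\mathcal O\mid\delta(o)\sqsubseteq f\}$.

Two conventions apply throughout. We identify equivalent formulas, so that $\sqsubseteq$ is a partial order, with strict part $\sqsubset$. We also remove from $L$ the formulas whose extent is empty. This is harmless, since generalizing the remaining formulas never produces one of them.

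**Definition 2.2. (concept and closed formula)**
A *concept* is a pair $(E,Int(E))$, where $E$ is the extent of some formula and $Int(E)=\{f\mid ext(f)=E\}$ is the *intent*. The members of the intent are the *representants* of the concept. The number of concepts is denoted by $C$. A formula $x'$ *approximates* $x$ if $x'\sqsubseteq x$ and $ext(x')=ext(x)$. A formula is *closed* if no other formula approximates it.

In the vocabulary of [1], contexts are pattern setups, extents are definable sets, and closed formulas are support-closed patterns.

### 2.2. Dichotomic Operators and Branching

A *common generalization* of $y$ and $d$ is a formula above both. The *lggs* of $y$ and $d$ are their minimal common generalizations.

**Definition 2.3. (dichotomic operator)**
A *logical interval* is a triple $(y,d,Z)$, where $Z$ is a finite set of common generalizations of $y$ and $d$. A *dichotomic operator* maps it to a finite set $dicho(y,d,Z)$ of common generalizations of $y$ and $d$, none of which is above a member of $Z$. The *run* of the operator on the interval is the sequence

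$$Z_0=Z,\qquad Z_{j+1}=Z_j\cup dicho(y,d,Z_j).$$

The operator is *complete* if, in every run, every common generalization of $y$ and $d$ is above a member of some $Z_j$. It is *exact* if it returns only *lggs*.

Completeness restates Definition 4.4 of [7]. An exact operator may return the *lggs* a few at a time, in any order. An *operation* is one call to the operator. A *dichotomic place* is a pair $(y,o)$ with $o\notin ext(y)$. At this place, the operator is applied to $y$ and $\delta(o)$.

**Definition 2.4. (branching)**
Let $b\ge1$ be an integer. A logic has *branching at most $b$* if any two formulas have at most $b$ *lggs*, and each of their common generalizations is above one of these. The branching of a context is that of its logic, restricted to formulas with a non-empty extent.

To verify this condition, it is enough to exhibit at most $b$ common generalizations such that every other one is above one of them. Semilattices have branching 1. Bounded branching limits neither the length of chains nor the size of antichains.

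## 3. Concept-Based Bounds on the Search

We first review what existing searches guarantee. We then bound, in terms of $C$, the depth that a search has to reach and the number of formulas that it has to expand.

### 3.1. Discussion on Existing Searches

The algorithm of [7] creates places for every formula that it generates, and its cost is analysed in terms of the number of these formulas. This number can be exponential in $C$, even with branching 2 (Section 6.1).

A second approach completes the logic into a semilattice by allowing conjunctions of patterns [1, 9], and then applies the algorithms of Formal Concept Analysis [13]. The completion has concepts that the original logic cannot express, and there can be exponentially more of them (Section 6.1).

A third approach lists closed patterns. Efficient algorithms exist for strongly accessible set systems [4], and for several relational settings [10]. Their cost is measured against the number of closed patterns. As noted in [1], listing closed patterns may produce the same extent repeatedly. A guarantee in terms of concepts thus requires a bound like our Theorem 3.2.

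Related questions have been studied outside concept analysis. Bérczi et al. [2] list the sets of clauses satisfied by the assignments of a CNF formula in incremental polynomial time, when clauses have bounded size. Goaoc et al. [12] use topology to obtain inclusion-exclusion formulas whose size is quasi-polynomial in that of a Venn diagram. Wigderson and Yehudayoff [15] show that each member of a family of vectors can be partly identified by logarithmically many coordinates, in such a way that chains of "impostors" have logarithmic length. The extremal argument in Theorem 3.2 is adapted from their work.

### 3.2. Logarithmic Derivations

In the rest of Section 3, we add to $L$ a least element $\bot$, with an empty extent, and write $L_\bot$ for the result. The formulas of $L_\bot$ have $N=C+1$ different extents, and $Int(\emptyset)=\{\bot\}$. Adding $\bot$ does not increase the branching.

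**Definition 3.1. (derivation)**
For $y\in L$, let $gen(y,o)$ be the set of formulas produced by the run of the operator on $(y,\delta(o),\emptyset)$, and let $gen(\bot,o)=\{\delta(o)\}$. A *derivation* of length $t$ from $y_0$ is a sequence $y_0,\dots,y_t$ such that, for each $j\ge1$, $y_j\in gen(y_{j-1},o_j)$ for some $o_j\notin ext(y_{j-1})$.

The completeness proof in [7] gains at least one object per place, so it may pass through $n-1$ places. A halving argument, in the spirit of [14], gives a logarithmic bound under the same hypothesis.

**Theorem 3.1. (depth of the search)**
Let $dicho$ be complete, and let $h=\lfloor\log_2(C+1)\rfloor$. Every $x\in L$ has an approximation that is derived from an object description through at most $h-1$ places.

**Proof:**
For $y\sqsubseteq x$ in $L_\bot$, let $N(y,x)$ be the number of different extents of the formulas between $y$ and $x$, both included. We prove by induction on $N(y,x)$ that some derivation from $y$, of length at most $\log_2N(y,x)$, ends in an approximation of $x$.

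If $N(y,x)=1$, then $y$ approximates $x$. Otherwise, choose $z$ between $y$ and $x$ whose extent is inclusion-maximal among those different from $ext(x)$. Take $o\in ext(x)\setminus ext(z)$. By completeness, some $y'\in gen(y,o)$ is below $x$. The extents counted by $N(y',x)$ contain $o$, and those counted by $N(y,z)$ do not. So one of these two numbers is at most $N(y,x)/2$.

If it is the first, we take the step from $y$ to $y'$, followed by the derivation that induction gives for $(y',x)$.

If it is the second, induction gives a derivation from $y$ to an approximation $z'$ of $z$. We extend it by some $x'\in gen(z',o)$ below $x$. The formula $x'$ lies between $y$ and $x$, and its extent strictly contains $ext(z)$. By the choice of $z$, we have $ext(x')=ext(x)$.

In both cases the length is at most $1+\log_2(N(y,x)/2)$, which completes the induction. Finally, take $y=\bot$. Then $N(\bot,x)\le C+1$, and the first step only selects an object description. □

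**Corollary 3.1.** A context of branching at most $b$ has at most $h\,C^h\,b^{h-1}$ closed formulas.

**Proof:**
The operator that returns all *lggs* not above a member of $Z$ is complete. A closed formula is its own only approximation, so it ends a derivation from $\bot$ of some length $t\le h$. Two descriptions with the same extent subsume each other, so there are at most $C$ different descriptions. Hence there are at most $C^tb^{t-1}$ derivations of length $t$ from $\bot$. □

For fixed $C$, the power of $b$ is optimal (Theorem 4.2). For fixed $b$, the bound is only quasi-polynomial, because the objects used in a derivation depend on the formula to be reached. A polynomial bound needs a different argument.

### 3.3. Critical Formulas

The closed formulas are the minimal elements of the intents. We would like to compare each intent with a simpler set, defined by a few objects, and count the minimal elements of that set instead. However, removing part of a set creates new minimal elements. We therefore extend minimality to a notion that behaves well under set difference. The construction is the homology of order complexes [3], used much as for the Betti numbers of monomial ideals [11]. The only outside fact we need is the long exact homology sequence of a subcomplex and its quotient.

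A set $A\subseteq L_\bot$ is *convex* if it contains every formula lying between two of its members. A subset $A'\subseteq A$ is an *upper part* of $A$ if it contains every member of $A$ that is above a member of $A'$. If $A$ is convex, then so are $A'$ and $A\setminus A'$. Intents are convex, since $ext$ is monotone.

Fix $x\in L_\bot$ and a convex set $A$, which need not contain $x$. For $i\ge0$, let $\Gamma^x_i(A)$ be the vector space over $\mathbb F_2$ whose basis consists of the chains

$$w_0\sqsubset w_1\sqsubset\dots\sqsubset w_i=x\quad\text{in }L_\bot,\qquad\text{with }w_0\in A .$$

The boundary $\partial$ of such a chain is the sum of the $i$ chains obtained by deleting one of $w_0,\dots,w_{i-1}$. In this sum, a chain whose first element is outside $A$ counts as $0$.

When $A$ is upward closed in $L_\bot$, no term is dropped, and $\partial^2=0$ because each double deletion occurs twice. In general, let $U$ be the upward closure of $A$. By convexity, $U\setminus A$ is also upward closed, and $\Gamma^x(A)$ is the quotient complex $\Gamma^x(U)/\Gamma^x(U\setminus A)$.

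**Definition 3.2. (critical formula)**
A formula $x$ is *$i$-critical* for a convex set $A$ if the homology of $\Gamma^x(A)$ in degree $i$ is non-zero. The set of these formulas is denoted by $\Sigma_i(A)$. We put $\Sigma_{-1}(A)=\emptyset$.

**Lemma 3.1.** Let $A$ be convex.

(a) Every minimal element of $A$ belongs to $\Sigma_0(A)$.

(b) If $A=\{w\mid y\sqsubseteq w\}$, then $\Sigma_0(A)=\{y\}$, and $\Sigma_i(A)=\emptyset$ for $i\ge1$.

(c) If $A'$ is an upper part of $A$ and $A''=A\setminus A'$, then

$$\Sigma_i(A)\subseteq\Sigma_i(A')\cup\Sigma_i(A''),\tag{1}$$

$$\Sigma_i(A')\subseteq\Sigma_i(A)\cup\Sigma_{i+1}(A''),\tag{2}$$

$$\Sigma_i(A'')\subseteq\Sigma_i(A)\cup\Sigma_{i-1}(A').\tag{3}$$

(d) If $A$ is a union of intents, then every member of $\Sigma_i(A)$ is $i$-critical for one of these intents.

**Proof:**
(a) If $x$ is minimal in $A$, the only chain of $\Gamma^x(A)$ is $(x)$, in degree 0.

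(b) If $x$ is not above $y$, the complex is zero. If $x=y$, its only chain is $(y)$. If $y\sqsubset x$, let $\sigma$ be the linear map that prepends $y$ to each chain not starting with $y$, and sends the other chains to $0$. Then $\partial\sigma+\sigma\partial$ is the identity, so every cycle is a boundary.

(c) The complex $\Gamma^x(A')$ is a subcomplex of $\Gamma^x(A)$, with quotient $\Gamma^x(A'')$. Their homology groups form an exact sequence

$$H_{i+1}(A'')\to H_i(A')\to H_i(A)\to H_i(A'')\to H_{i-1}(A').$$

Each of the three middle terms vanishes when its two neighbours do.

(d) Among the intents contained in $A$, one with an inclusion-maximal extent is an upper part of $A$. Apply (1), and induction on the number of intents. □

The simpler sets that we use generalize logical intervals.

**Definition 3.3. (box)**
For $p\ge1$ and $q\ge0$, a *$(p,q)$-box* is a set of the form

$$\{w\in L_\bot\mid y_1\sqsubseteq w,\ \dots,\ y_p\sqsubseteq w,\ \ z_1\not\sqsubseteq w,\ \dots,\ z_q\not\sqsubseteq w\},$$

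where the $y_j$ and $z_j$ belong to $L_\bot$ and need not be distinct.

Boxes are convex. Under bounded branching, they have few critical formulas of low degree.

**Lemma 3.2.** Suppose that the branching is at most $b$. Put $\theta=1/(2b^2)$ and $\|A\|_r=\sum_{i=0}^r\theta^i\,|\Sigma_i(A)|$. For every $(p,q)$-box $A$ and every $r\ge-1$,

$$\|A\|_r\le(2b)^{p-1}(1+1/b)^q .$$

**Proof:**
We use induction on $(r,p,q)$ in lexicographic order. For $r=-1$ the sum is empty, so let $r\ge0$.

Suppose first that $q\ge1$. Let $A_0$ be the $(p,q-1)$-box obtained by dropping the condition on $z_q$. The members of $A_0$ above $z_q$ form a $(p+1,q-1)$-box $A_1$. It is an upper part of $A_0$, and $A=A_0\setminus A_1$. By (3) and induction,

$$\|A\|_r\le\|A_0\|_r+\theta\,\|A_1\|_{r-1}\le(2b)^{p-1}(1+1/b)^{q-1}(1+2b\theta).$$

This is the required bound, since $2b\theta=1/b$.

If $q=0$ and $p=1$, then $\|A\|_r=1$ by Lemma 3.1(b).

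Suppose finally that $q=0$ and $p\ge2$. Let $m_1,\dots,m_k$, with $k\le b$, be the *lggs* of $y_1$ and $y_2$. Let $U_j$ be the set of members of $A$ that are above at least one of $m_1,\dots,m_j$. These sets are upward closed, with $U_0=\emptyset$ and $U_k=A$. The difference $U_j\setminus U_{j-1}$ consists of the formulas above all of $m_j,y_3,\dots,y_p$ and above none of $m_1,\dots,m_{j-1}$. It is therefore a $(p-1,j-1)$-box. By (1) and induction,

$$\|A\|_r\le(2b)^{p-2}\sum_{j=1}^{b}(1+1/b)^{j-1}=(2b)^{p-2}\,b\,\bigl((1+1/b)^b-1\bigr)\le(2b)^{p-1},$$

because $(1+1/b)^b<3$. □

### 3.4. The Number of Closed Formulas

We now prove the central result. We build a small family of boxes such that every closed formula is critical, in a low degree, for one of them. In Lemma 3.2, requiring an object costs a factor $2b$, while excluding an object and allowing one more degree costs at most $(2b)^2$. The golden ratio balances these two costs.

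**Theorem 3.2. (polynomial redundancy)**
A context with $C$ concepts and branching at most $b$ has at most $B_b(C)$ closed formulas.

**Proof:**
Let $\mathcal E$ be the family of the $N=C+1$ extents of $L_\bot$. For $E\in\mathcal E$ and integers $p,q\ge0$, call the triple $(E,p,q)$ *admissible* if there are sets $I\subseteq E$ and $J\subseteq\mathcal O\setminus E$, with $|I|=p$ and $|J|=q$, such that

$$\bigl|\{E'\in\mathcal E\mid I\subseteq E',\ J\cap E'=\emptyset\}\bigr|\le N\varphi^{-p-2q}.\tag{4}$$

The left-hand side counts $E$. Hence $p+2q\le W$, where $W=\lfloor\log_\varphi N\rfloor$. For each admissible triple, fix one such pair $(I,J)$ once and for all, and put

$$D(E,p,q)=\{w\in L_\bot\mid I\subseteq ext(w),\ J\cap ext(w)=\emptyset\}.$$

This set is a union of intents that includes $Int(E)$. It is also a $(p+1,q)$-box, defined by $\bot$, the descriptions of the objects of $I$, and those of the objects of $J$.

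*Claim.* Every closed formula $x$ belongs to $\Sigma_i(D(E,p,q))$ for some admissible triple $(E,p,q)$ and some $i\le q$.

Say that an admissible triple $(E,p,q)$ *sees* $x$ if $x\in\Sigma_i(Int(E))$ for some $i\le q$. The triple $(ext(x),0,0)$ sees $x$, by Lemma 3.1(a). Choose a triple $(E,p,q)$ that sees $x$ with $p+q$ as large as possible, and let $i\le q$ be such that $x\in\Sigma_i(Int(E))$. Write $D$ for the box of this triple, and $(I,J)$ for its pair. Suppose, for a contradiction, that $x\notin\Sigma_i(D)$.

Let $U=\{w\in D\mid E\subseteq ext(w)\}$ and $U^+=U\setminus Int(E)$. Then $U$ is an upper part of $D$, and $U^+$ is an upper part of $U$. By (3), and then (2),

$$\Sigma_i(Int(E))\subseteq\Sigma_i(U)\cup\Sigma_{i-1}(U^+)\subseteq\Sigma_i(D)\cup\Sigma_{i+1}(D\setminus U)\cup\Sigma_{i-1}(U^+).$$

Both $D\setminus U$ and $U^+$ are convex unions of intents. By Lemma 3.1(d), there is an extent $E'$, counted in (4), for which one of the following holds:

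- (i) $E\not\subseteq E'$ and $x\in\Sigma_{i+1}(Int(E'))$;
- (ii) $E\subsetneq E'$ and $x\in\Sigma_{i-1}(Int(E'))$.

Take $o\in E\setminus E'$ in case (i), and $o\in E'\setminus E$ in case (ii). As $E$ and $E'$ agree on $I\cup J$, we have $o\notin I\cup J$. Split the extents counted in (4) according to whether they contain $o$. Since $\varphi^{-1}+\varphi^{-2}=1$, either at most $N\varphi^{-(p+1)-2q}$ of them contain $o$, or at most $N\varphi^{-p-2(q+1)}$ of them do not. In other words, one of the pairs $(I\cup\{o\},J)$ and $(I,J\cup\{o\})$ satisfies (4) for its own sizes.

In case (i), it follows that $(E,p+1,q)$ or $(E',p,q+1)$ is admissible. The first would see $x$ in degree $i\le q$, and the second in degree $i+1\le q+1$.

In case (ii), it follows that $(E',p+1,q)$ or $(E,p,q+1)$ is admissible. The first would see $x$ in degree $i-1\le q$, and the second in degree $i\le q+1$.

Each possibility contradicts the maximality of $p+q$. This proves the claim.

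It remains to count. By Lemma 3.2, the box $D$ of an admissible triple $(E,p,q)$ satisfies

$$\sum_{i=0}^q|\Sigma_i(D)|\le\theta^{-q}\,\|D\|_q\le(2b)^p\bigl(2b^2(1+1/b)\bigr)^q\le(2b)^{p+2q}.$$

There are $N$ choices for $E$. For each $t\le W$, at most $1+W/2$ pairs $(p,q)$ satisfy $p+2q=t$. Hence the number of closed formulas is at most

$$N\,(1+W/2)\sum_{t=0}^W(2b)^t\le N\,(W+2)\,(2b)^W\le B_b(C).\qquad\square$$

Homology and boxes appear only in this analysis. The algorithm of the next section computes neither.

## 4. A Terminating and Anytime Search Algorithm

To benefit from Theorem 3.2, the search must expand closed formulas only. It has to recognize them without knowing the whole logic, which we achieve by a constraint on the order of visits. We then show that no generic search can do much better.

### 4.1. Live and Ready Places

As in [7], the search keeps the set $F$ of formulas generated so far, initially $\delta(\mathcal O)$. We write $lubs_F(y,d)$ for the minimal members of $F$ above both $y$ and $d$. A *visit* to the place $(y,o)$ performs the run of the operator on $(y,\delta(o),lubs_F(y,\delta(o)))$ until a call returns nothing, and adds the results to $F$.

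**Lemma 4.1.** Suppose that the operator is complete and that the branching is at most $b$. Then a visit to $(y,o)$ terminates, never generates a formula already in $F$, and leaves all *lggs* of $y$ and $\delta(o)$ in $F$. With an exact operator, it takes at most $b+1$ operations and generates at most $b$ formulas.

**Proof:**
The members of $Z_j$ are common generalizations, so an *lgg* that is above one of them is equal to it. By completeness, every *lgg* therefore enters some $Z_j$. There are finitely many *lggs*, and once they have all entered, the next call must return nothing. Conversely, after an empty answer the run is constant, so all *lggs* have already entered.

At each call, every common generalization that lies in $F$ is above a member of the current $Z_j$, so it cannot be returned. With an exact operator, each call but the last returns at least one new *lgg*. □

**Definition 4.1. (live and ready places)**
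A place $(y,o)$ with $y\in F$ is *live* if it has not been visited and no other member of $F$ approximates $y$. A formula $x\in L$ is *settled* if there is no live place $(y,o)$ with $y\sqsubset x$ and $o\in ext(x)$. A place $(y,o)$ is *ready* if it is live and $y$ is settled.

If some place is live, then some place is ready: take a live place whose formula is minimal among those of the live places.

**Lemma 4.2.** Under the hypotheses of Lemma 4.1, suppose that $x$ is settled at a moment when no visit is in progress. Then every $w\in L$ below $x$ has an approximation in $F$.

**Proof:**
Some description is below $w$, so $F$ has members below $w$. Among their extents, choose an inclusion-maximal one. Among the members of $F$ below $w$ that have this extent, choose a minimal one, $y$. No other member of $F$ approximates $y$.

Suppose that some $o$ belongs to $ext(w)\setminus ext(y)$. Then $y\sqsubset x$ and $o\in ext(x)$, so $(y,o)$ is not live. It has therefore been visited. By Lemma 4.1, $F$ contains an *lgg* of $y$ and $\delta(o)$ that is below $w$. Its extent strictly contains $ext(y)$, a contradiction. So $y$ approximates $w$. □

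### 4.2. Algorithm and Complexity

In the algorithm below, `report(x)` outputs $x$ together with its extent, unless this extent has been output before.

```
01. F ← δ(O);  for x in F do report(x);
02. while some place is live do
03.     (y,o) ← any ready place;
04.     Z ← lubs_F(y, δ(o));
05.     repeat
06.         X ← dicho(y, δ(o), Z);
07.         Z ← Z ∪ X;  F ← F ∪ X;
08.         for x in X do report(x);
09.     until X = ∅;
10.     mark (y,o) as visited;
11. done.
```

The algorithm needs to know neither $b$ nor $C$. Any heuristic may be used at line 03.

**Theorem 4.1. (output-polynomial completeness)**
Let $K$ be a context with $n$ objects, $C$ concepts and branching at most $b$, and let $dicho$ be complete. Whatever the choices at line 03:

1. the algorithm halts, and $F$ then contains an approximation of every formula with a non-empty extent;
2. no formula is generated twice, and every concept is reported exactly once;
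3. at any moment when $c$ concepts have been reported, at most $n\,B_b(c)$ visits have been started.

If the operator is also exact, at most $(b+1)\,n\,B_b(c)$ operations have been performed at that moment. The whole search then takes at most $(b+1)\,n\,B_b(C)$ operations.

**Proof:**
We begin with statement 3. Suppose that $(y,o)$ is chosen at line 03. Since $y$ is settled, Lemma 4.2 shows that the extent of every formula of $L$ below $y$ has already been reported. Moreover, $y$ is closed. Indeed, if some $w\sqsubset y$ had the same extent as $y$, an approximation of $w$ in $F$ would approximate $y$ and differ from it, and $(y,o)$ would not be live.

Let $Y$ be the set of formulas chosen at line 03 so far. We may assume that it is non-empty. Let $L'$ be the set of formulas of $L$ below some member of $Y$. Consider the context $K'$ with logic $L'$, whose objects are those with a description in $L'$. Since $L'$ is downward closed:

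- its formulas have the same extents in $K'$ as in $K$;
- the members of $Y$ are closed in $K'$;
- the branching of $K'$ is at most $b$, because an *lgg* below a member of $L'$ belongs to $L'$.

All extents of $K'$ have been reported, so $K'$ has at most $c$ concepts. As $B_b$ is increasing, Theorem 3.2 gives $|Y|\le B_b(c)$. Each member of $Y$ has at most $n$ places, and no place is visited twice. This proves statement 3.

Since $c\le C$ and each visit terminates, the algorithm halts. No place is then live, so every formula is settled, and Lemma 4.2 gives statement 1. In particular, every concept is reported, and `report` prevents repetitions. The remaining assertions follow from Lemma 4.1. □

Statement 1 contains the conclusion of the completeness theorem of [7], for all formulas at once. Statement 3 is an any-time guarantee: for fixed $b$ and an exact operator, the wait for the next concept is polynomial in $n$ and in the number of concepts already found.

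The remaining work is also polynomial. With an exact operator, $|F|\le n+b\,n\,B_b(c)$. Comparing the members of $F$ takes $O(|F|^2)$ subsumption tests. From these comparisons, extents, $lubs_F$ and ready places are computed in time polynomial in $|F|$ and $n$.

### 4.3. Lower Bounds

Both lower bounds use one family of contexts, whose formulas are group-labelled blocks as in Dowling lattices [6]. Fix $b\ge2$ and $k\ge3$, and let $\mathcal O=\{1,\dots,k\}$. A formula is a map from a non-empty subset of $\mathcal O$ to $\mathbb Z/b\mathbb Z$, taken up to the addition of a constant. We put $f\sqsubseteq g$ when $f$ is a restriction of $g$, again up to a constant. The description $\delta(o)$ is the only formula with domain $\{o\}$. Call this context $K_{b,k}$.

**Theorem 4.2. (many closed formulas)**
The context $K_{b,k}$ has branching at most $b$ and $C=2^k-1$ concepts. Its number of closed formulas is

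$$\frac{(b+1)^k-1}{b}=\frac{(C+1)^{\log_2(b+1)}-1}{b}.$$

**Proof:**
A common generalization of $f$ and $g$ is above its restriction to the union of their domains. This restriction is determined by the shift of $g$ relative to $f$, which has at most $b$ values. The extent of a formula is its domain. Different formulas with the same domain are incomparable, so all formulas are closed. A domain of size $j$ carries $b^{j-1}$ formulas, and we sum over the non-empty domains. □

Here $h=k$ and there are at least $b^{k-1}$ closed formulas, which matches the power of $b$ in Corollary 3.1. With an exact operator, each step of a derivation adds exactly one object, so Theorem 3.1 is also tight.

One might hope to find one representant per concept without generating most closed formulas. We show that this does not help in the worst case. Call an algorithm *generic* if it starts from the object descriptions, obtains further formulas only from the dichotomic operator, and otherwise queries the logic only by subsumption tests between formulas it holds.

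**Theorem 4.3. (generic lower bound)**
Let $b\ge2$, $k\ge3$ and $C=2^k-1$. Consider any generic algorithm, possibly randomized, and any integer $T\ge0$. There is a context with $k$ objects, $C$ concepts and branching at most $b$, equipped with a complete and exact operator, on which the algorithm holds a representant of every concept after $T$ operations with probability at most

$$\frac{T\,b^2}{(C+1)^{\log_2b}}.$$

**Proof:**
Call a formula of $K_{b,k}$ *total* if its domain is $\mathcal O$. There are $b^{k-1}$ total formulas. Let $K_0$ be obtained by deleting all of them, and let $K_g$ be obtained by deleting all but $g$. These logics are downward closed in that of $K_{b,k}$. Their *lggs* are thus the surviving *lggs* of $K_{b,k}$, and their branching is at most $b$. We equip each with the operator that returns all *lggs* not above a member of $Z$. The context $K_g$ has $C$ concepts, and $g$ is the only representant of the concept with extent $\mathcal O$.

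Fix the random choices of the algorithm, and run it on $K_0$ for up to $T$ operations. Say that a total formula is *touched* if it is an *lgg*, in $K_{b,k}$, of the formulas $y$ and $d$ of some call. At most $Tb$ total formulas are touched. If $g$ is not touched, the algorithm receives the same answers on $K_g$ as on $K_0$, and does not obtain $g$.

For a uniformly random total formula $g$, the probability of success on $K_g$ is therefore at most $Tb/b^{k-1}$. So the same bound holds for some fixed $g$. Finally, $b^k=(C+1)^{\log_2b}$. □

By Theorems 4.1 and 4.3, the best exponent of $C$ for a generic search with a complete and exact operator lies between $\log_2b$ and $1.45\log_2b+2.45$.

## 5. Branching in Logics

We now bound the branching for the data structures treated in Section 5 of [7]. Each argument gives an explicit list of candidates. Keeping the minimal candidates, and discarding those above a member of $Z$, defines a complete and exact operator.

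### 5.1. Intervals, Item-Sets and Pairs

Two intervals have a single *lgg*, their convex hull. Two item-sets, where smaller sets are more general, also have a single *lgg*, their intersection. Both logics have branching 1.

Pairs are ordered componentwise, so their *lggs* are the pairs of *lggs* of the components. If two logics have branching at most $b_1$ and $b_2$, their product has branching at most $b_1b_2$.

### 5.2. Sequences

Let `Elt` be a logic in which any two elements $e,e'$ have a least common generalization $e\vee e'$. A *motif* is an expression $e_1G_1e_2\dots G_{k-1}e_k$, with $k\ge1$. The $e_j$ are elements, and each $G_j$ is a non-empty interval of positive integers, giving the allowed distances between two successive elements. Such a motif is below $e'_1G'_1\dots G'_{r-1}e'_r$ if there are positions $i_1<\dots<i_r$ with

$$e_{i_j}\sqsubseteq e'_j\quad(1\le j\le r),\qquad G_{i_j}+\dots+G_{i_{j+1}-1}\subseteq G'_j\quad(1\le j<r).$$

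A motif is *gap-free* if all its intervals are $[1,1]$. Sequences are described by gap-free motifs. If `Elt` has a most general element, it serves as a wildcard.

**Theorem 5.1. (motifs)**
Suppose that the objects are sequences of length at most $\ell$. The branching is at most $4^\ell$ in the logic of all motifs, and at most $2\ell-1$ in the logic of gap-free motifs. All concepts are therefore listed in $n\,(C+1)^{O(\ell)}$ and $n\,(C+1)^{O(\log2\ell)}$ operations, respectively.

**Proof:**
A motif that covers an object has at most $\ell$ elements. Let $x$ be a common generalization of two such motifs $y$ and $d$.

If $x$ has $r$ elements, it is matched at $r$ positions of $y$ and $r$ positions of $d$. Form the motif whose elements are the joins of the matched elements, and whose intervals are the convex hulls of the two corresponding sums of intervals. It is above $y$ and $d$, is below $x$, and depends only on the two sets of positions. There are at most $\sum_r\binom{\ell}{r}^2\le4^\ell$ such candidates.

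In the gap-free case, the two occurrences of $x$ determine a shift of $d$ relative to $y$. The elementwise join over the whole overlap is above $y$ and $d$, and below $x$. At most $2\ell-1$ shifts give a non-empty overlap.

The bounds on operations follow from Theorem 4.1. □

For sequences of bounded length, such as the trains considered in [7], the number of operations is thus polynomial in $n$ and $C$. Its degree does not depend on the number of attributes or values that describe an element.

## 6. Examples and Applications

We first give two artificial contexts that separate our search from the earlier generic methods. We then turn to the running time for a concrete logic of motifs.

### 6.1. Two Contexts with Few Concepts

In the first context, the objects $1,\dots,n$ have pairwise incomparable descriptions $d_1,\dots,d_n$. The other formulas are the non-empty unions of the sets

$$u_j=\{1,\dots,j\},\qquad v_j=\{1,\dots,j-1\}\cup\{j'\}\qquad(1\le j\le n),$$

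where the $j'$ are new symbols. Unions are ordered by inclusion, and $d_j$ is below a union when that union contains $u_j$ or $v_j$. The extent of a union is $\{1,\dots,j\}$, where $j$ is the largest index used. Hence $C=2n-1$.

The branching is 2. Two unions have their union as *lgg*. For $i<j$, the *lggs* of $d_i$ and $d_j$ are $u_j$ and $v_j$. For a union $x$ and $d_j$, the candidates are $x\cup u_j$ and $x\cup v_j$, and both are *lggs* when $j\notin ext(x)$.

With a complete operator, the algorithm of [7] halts only when the *lggs* of all its places are in $F$. It must therefore generate all $2^{n-1}$ formulas $w_2\cup\dots\cup w_n$ with $w_j\in\{u_j,v_j\}$, whatever its heuristic. With a complete and exact operator, our algorithm halts after $n^{O(1)}$ operations.

In the second context, $\delta(j)=\{j\}$. The formulas are the singletons of $\{1,\dots,n\}$ and the non-empty complements of its intervals, including the empty interval. They are ordered by inclusion. There are $O(n^2)$ concepts. The branching is at most 3, because removing two points from an interval leaves at most three intervals, and the intersection of two intervals is an interval. Yet every set of objects is an intersection of complements of singletons. A completion by conjunctions thus has $2^n-1$ non-empty extents, whereas our search is again polynomial in $n$.

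### 6.2. Sequences of Item-Sets

Consider gap-free motifs whose elements are item-sets, and let $s\ge2$ be the total size of the dataset. The motifs generated by the operator of Theorem 5.1 are no larger than the descriptions. Subsumption and the operator take polynomial time. All concepts are therefore listed in time

$$s^{O(1)}\,(C+1)^{O(\log2\ell)}\le s^{O(\log(C+1))}.$$

The next result applies to all algorithms, generic or not. We use the following theorem of Chen et al. [5]: unless the Exponential Time Hypothesis (ETH) fails, no algorithm decides whether a graph on $m$ vertices has a $k$-clique in time $f(k)\,m^{o(k)}$, for any computable $f$.

**Theorem 6.1. (optimality for item-set motifs)**
Unless ETH fails, no algorithm lists the extents of gap-free motifs in sequences of item-sets in time $f(C)\,s^{o(\log C)}$, for any computable $f$. In particular, no algorithm is output-polynomial when the length of the sequences is unbounded.

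**Proof:**
Take a graph with vertex set $V$, where $|V|=m\ge k\ge2$. The items are the pairs in $\{1,\dots,k\}\times V$. Put

$$e_{i,v}=\{(j,w)\mid j\ne i\ \text{ or }\ w=v\}.$$

To *pad* a list of item-sets is to insert $m$ empty item-sets before it, after it, and between any two consecutive members. We define $k+1$ objects:

- object 1 is the list of the $m$ sets $e_{1,v}$;
- object $i$, for $2\le i\le k$, is the padded list of the sets $e_{i,v}$;
- object 0 is the padded list of all sets $e_{i,u}\cap e_{j,v}$ such that $i<j$ and $u,v$ are equal or non-adjacent.

We claim that $\{1,\dots,k\}$ is an extent if and only if the graph has a $k$-clique.

If $v_1,\dots,v_k$ form a clique, consider the motif whose only element is $\{(i,v_i)\mid1\le i\le k\}$. It covers objects $1,\dots,k$. Its element is non-empty, and is contained in $e_{i,u}\cap e_{j,v}$ only if $u=v_i$ and $v=v_j$. So it does not cover object 0.

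Conversely, let $x$ have extent $\{1,\dots,k\}$. It covers object 1, so its length is at most $m$. It also covers object 2, so at most one of its elements is non-empty. It has exactly one non-empty element $e$, since otherwise it would cover object 0. For each $i$, choose $v_i$ with $e\subseteq e_{i,v_i}$. If $v_i$ and $v_j$ were equal or non-adjacent for some $i<j$, then $e$ would be contained in an element of object 0, and the padding would let $x$ cover that object. So $v_1,\dots,v_k$ form a clique.

The dataset has size $m^{O(1)}$ and fewer than $2^{k+1}$ concepts. We may take $f$ and the exponent in the statement to be non-decreasing. The supposed algorithm would then decide $k$-clique in time $f(2^{k+1})\,m^{o(k)}$. □

## 7. Discussion

The results have several limits. When *lggs* are missing or infinitely many, only Theorem 3.1 applies, and it bounds the depth of the search but not its cost. The question of [1] is thus answered here for languages of finite branching that come with a complete operator. If the operator is not exact, Theorem 4.1 bounds the number of visits but not the length of each visit.

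Compared with [7], some flexibility is lost, since a heuristic must choose among the ready places. Several generated formulas may also belong to the same concept, although only one is reported. As the set $F$ is stored, memory grows with the output.

Finally, the leading constant of the best exponent lies between $1$ and $1/\log_2\varphi\approx1.44$, and we have not determined it. Corollary 3.1 gives the constant 1 when $C$ is fixed and $b$ grows, which suggests that $K_{b,k}$ may be close to the worst case.

## 8. Conclusion

We have made the completeness of dichotomic search quantitative. With any complete operator, every concept lies at logarithmic depth. When the branching is bounded, the number of closed formulas is polynomial in the number of concepts. A complete and exact operator then suffices to list all concepts and halt after polynomially many operations. The degree of the polynomial is logarithmic in the branching, and no generic search can improve this order of growth.
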